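\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Exact Threshold and Noise Constant of NNLS\\ for Biased Subgaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform recovery of non-negative $s$-sparse vectors in $\R^n$ by non-negative least squares (NNLS) from subgaussian measurements with bias $\mu$. Let $k=s+\mu^{-2}$. For independent rows, $m\gtrsim k\log(en/k)$ measurements give stable and robust recovery with probability $1-e^{-cm}$. For i.i.d.\ entries and $1\ll k\ll n$ there is a sharp threshold at $m=2\Theta(s\mu^2)\,k\log(n/k)$, where $\Theta$ is an explicit function that increases from $1$ to $e$. Above the threshold we also determine the optimal constant in the noise term. Neither quantity depends on the distribution of the entries.
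\end{abstract}

\section{INTRODUCTION}

Most convex decoders in compressed sensing promote sparsity through an $\ell_1$-term that has to be tuned to the noise. For non-negative signals this term can often be dropped, and non-negative least squares (NNLS) then recovers sparse vectors without any parameter. Bruckstein, Elad and Zibulevsky \cite{BEZ} traced this effect to the $\mathcal M^+$-criterion, which asks for a strictly positive vector in the row span of the sensing matrix. Slawski and Hein \cite{SH} and Meinshausen \cite{Mei} proved error bounds for random noise. Kueng and Jung \cite{KJ} treated adversarial noise by combining the $\mathcal M^+$-criterion with the null space property (NSP).

Shadmi, Jung and Caire \cite{SJC} applied this approach to subgaussian $m\times n$ matrices whose entries have mean $\mu$. Their main theorem, in the $\ell_2$ case, assumes $m\ge Cs\log(en/s)$ with $C>10^6$ and has failure probability $e^{-(m-1)/64}+2ne^{-\mu^2m/16}$. It is therefore informative only if also $m>16\mu^{-2}\log(2n)$. Petersen, Bah and Jung \cite{PBJ} extended the deterministic part of the argument to arbitrary norms and refined its noise term, under the same two conditions on the matrix. Flinth and Keiper \cite{FK} recovered a fixed binary signal from $m\gtrsim(s+\mu^{-2})\log n$ measurements with bounded entries. The parameter $s+\mu^{-2}$ thus already occurs in their work.

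Precise constants are known for related models. Donoho and Tanner \cite{DT09,DT10} showed that a Gaussian matrix with an appended row of ones, which plays the role of an infinite bias, identifies all non-negative $s$-sparse vectors if $m\ge(2e+\varepsilon)s\log(n/m)$ and $\log n\ll m\ll n$. Their converse concerns the expected number of lost faces. For $m$ proportional to $n$, Stojnic \cite{Sto} bounded strong thresholds by Gaussian comparison, and Oymak and Tropp \cite{OT} proved universality laws. In the same regime Landmann and Engel \cite{LE} used statistical physics to study when a random system has a non-negative solution. These works do not determine the uniform threshold of NNLS as a function of sparsity and bias.

{\bf Our contribution:} First, in the model of \cite{SJC}, we lower the requirement $\mu^{-2}\log n$ to $\mu^{-2}\log(en\mu^2)$ for $n^{-1/2}\le\mu\le1$, and we make the failure probability $e^{-cm}$ for every bias (Theorem~\ref{thm:rows}). Then, for i.i.d.\ entries, we find the exact number of measurements (informal version):

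\begin{Theorem}
Let $A\in\R^{m\times n}$ have i.i.d.\ subgaussian entries with mean $\mu>0$ and variance $1$, and let $k=s+\mu^{-2}$ satisfy $1\ll k\ll n$. Put
\[
m^*=2\,\Theta(s\mu^2)\,k\log(n/k),
\]
with $\Theta$ given in \eqref{eq:mstar}. If $m\ge(1+\varepsilon)m^*$, then with probability at least $1-e^{-cm}$, for all $x_0\ge0$ and all $\nn$, every NNLS solution for $y=Ax_0+\nn$ satisfies
\[
\|\hat x-x_0\|_2\le C\,\frac{\sigma_s(x_0)_1}{\sqrt k}+D\,\frac{\|\nn\|_2}{\sqrt m}.
\]
If $m\le(1-\varepsilon)m^*$, then with probability tending to one some non-negative $s$-sparse vector is not the unique NNLS solution for its own noiseless measurements.
\end{Theorem}

Theorem~\ref{thm:main} in Section~\ref{sec:main} is the precise version. It also gives the smallest possible $D$ when $m$ is of order $s\log(n/k)$.

\section{SYSTEM MODEL AND OBJECTIVES}

We observe $y=Ax_0+\nn$, where $x_0\in\R^n_+$ and $A=G+\mu\one\one^T\in\R^{m\times n}$ with $\mu>0$. The NNLS estimate is any
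\[
\hat x\in\underset{x\in\R^n_+}{\arg\min}\ \|y-Ax\|_2 .
\]
We use two models for $G$.
\begin{itemize}
\item[(R)] The rows are independent copies of a centered vector $g$ with $\E\ip{g,v}^2\ge\|v\|_2^2$ and $\E e^{\ip{g,v}}\le e^{K^2\|v\|_2^2}$ for all $v$.
\item[(E)] The entries are independent copies of a fixed variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E e^{t\xi}\le e^{K^2t^2}$ for all $t$.
\end{itemize}
The model of \cite{SJC} is (R) with $K=1$, and (E) is a special case of (R). For an integer $0\le s\le n$ put
\[
k=\min\{n,\ s+\mu^{-2}\},\qquad L=\log(n/k).
\]
We assume $k\ge1$. We write $\sigma_s(x)_1$ for the $\ell_1$-distance from $x$ to the $s$-sparse vectors, $v_S$ for the restriction of $v$ to $S$, and $v_\pm=\max\{\pm v,0\}$. The objective is the bound
\begin{equation}\label{eq:bound}
\|\hat x-x_0\|_p\le\frac{C}{k^{1-1/p}}\,\sigma_s(x_0)_1+D\,k^{1/p-1/2}\,\frac{\|\nn\|_2}{\sqrt m},\qquad 1\le p\le2,
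\end{equation}
simultaneously for all $x_0\ge0$, all $\nn$ and all NNLS solutions $\hat x$.

\subsection{A One-Sided Null Space Property}

Instead of checking the NSP and the $\mathcal M^+$-criterion separately, we use a single condition. It is a quantitative form of the familiar requirement that every nonzero kernel vector have more than $s$ negative entries (cf.\ \cite{DT10,FK}).

\begin{definition}
$A$ has the one-sided NSP with constants $\alpha,c_0,C_0>0$ if, for all $v\in\R^n$ and all $S$ with $|S|=s$,
\begin{equation}\label{eq:nsp}
\alpha\|v\|_2+\frac{c_0}{\sqrt k}\|v\|_1\le\frac{\|Av\|_2}{\sqrt m}+\frac{C_0}{\sqrt k}\|(v_{S^c})_-\|_1 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:det}
Property \eqref{eq:nsp} implies \eqref{eq:bound} with $D=1/\min\{\alpha,c_0\}$ and $C=C_0D$. For $p=2$ one can take $D=1/\alpha$. Conversely, if $v$ has at most $s$ negative entries, then $v=\hat x-x_0$ for an $s$-sparse $x_0\ge0$ and an NNLS solution $\hat x$ with noise $\nn=Av$.
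\end{lemma}

\begin{proof}
Let $v=\hat x-x_0$ and let $S$ index the $s$ largest entries of $x_0$. Since $\hat x\ge0$, we have $\|(v_{S^c})_-\|_1\le\sigma_s(x_0)_1$. First-order optimality of $\hat x$ gives
\begin{equation}\label{eq:opt}
\|Av\|_2^2\le\ip{\nn,Av},
\end{equation}
so $\|Av\|_2\le\|\nn\|_2$. Now use \eqref{eq:nsp} and $\|v\|_p\le k^{1/p-1/2}\max\{\|v\|_2,\|v\|_1/\sqrt k\}$, which follows from H\"older's inequality. For the converse take $x_0=v_-$. Then $\hat x=v_+$ has zero residual.
\end{proof}

\subsection{The Order of the Threshold through the Small Ball Method}

We use Mendelson's small ball method \cite{Men} in the form of \cite[Prop.~5.1]{Tro}. Let a matrix $B$ have i.i.d.\ rows $b_1,\dots,b_m$, let $\epsilon_i$ be independent random signs, and let $E$ be a set of vectors. Then with probability at least $1-e^{-t^2/2}$,
\begin{equation}\label{eq:sb}
\inf_{z\in E}\|Bz\|_2\ge\frac{\sqrt m}4\inf_{z\in E}\PP\Big(|\ip{b_1,z}|\ge\frac12\Big)-\frac t4-2\,\E\sup_{z\in E}\frac1{\sqrt m}\sum_i\epsilon_i\ip{b_i,z}.
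\end{equation}
We apply this with the bias as an extra coordinate, since $Av=Gv+b\one$ with $b=\mu\ip{\one,v}$.

\begin{Theorem}\label{thm:rows}
Under (R) there are $C,c>0$, depending only on $K$, with the following property. If $m\ge Ck\log(en/k)$, then \eqref{eq:bound} holds with $D=C$ with probability at least $1-e^{-cm}$. For a fixed noise vector, with probability at least $1-e^{-cm}-e^{-k\log(en/k)}$, the factor $\|\nn\|_2/\sqrt m$ in \eqref{eq:bound} can be replaced by $\big(\sqrt{k\log(en/k)}\,\|\nn\|_2+|\ip{\one,\nn}|\big)/m$.
\end{Theorem}

\begin{proof}
Let $\|h\|_{[k]}$ be the $\ell_2$-norm of the $\lceil k\rceil$ largest entries of $|h|$. Then $\ip{h,v}\le\|h\|_{[k]}(\|v\|_2+\|v\|_1/\sqrt k)$. For a fixed unit vector $\varphi$, the vector $G^T\varphi$ obeys the same subgaussian bound as $g$. A $\frac12$-net on each support therefore gives
\begin{equation}\label{eq:topk}
\PP\big(\|G^T\varphi\|_{[k]}>t\big)\le\binom n{\lceil k\rceil}5^{\lceil k\rceil}e^{-t^2/(16K^2)}.
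\end{equation}
Apply \eqref{eq:sb} to $B=(G,\one)$ and $E=\{(v,b):\|v\|_2^2+b^2=1,\ \|v\|_1\le4\sqrt k\}$. On $E$, the variable $\ip{g,v}+b$ has second moment at least $1$ and bounded fourth moment. By the Paley--Zygmund inequality the infimum of probabilities in \eqref{eq:sb} is bounded below. By \eqref{eq:topk} the expectation is $O(\sqrt{k\log(en/k)})$. Hence $\inf_E\|Gv+b\one\|_2\ge c\sqrt m$ with probability at least $1-e^{-cm}$.

Now take any $v$, and put $b=\mu\ip{\one,v}$ and $N=(\|v\|_2^2+b^2)^{1/2}$. If $\|v\|_1\le4\sqrt kN$, then
\[
\|v\|_2+\|v\|_1/\sqrt k\le5N\le5\|Av\|_2/(c\sqrt m).
\]
Otherwise $k<n$, so $k=s+\mu^{-2}$ and
\[
\|v\|_1=\ip{\one,v}+2\|v_-\|_1\le\sqrt k\,(|b|+2\|v\|_2)+2\|(v_{S^c})_-\|_1\le\tfrac34\|v\|_1+2\|(v_{S^c})_-\|_1 .
\]
In this case $\|v\|_2+\|v\|_1/\sqrt k\le10\|(v_{S^c})_-\|_1/\sqrt k$. The two cases prove \eqref{eq:nsp}, and Lemma~\ref{lem:det} applies.

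For fixed noise, take $v=\hat x-x_0$. Only the first case involves the noise, and there \eqref{eq:opt} yields $c^2mN^2\le(5\|G^T\nn\|_{[k]}+|\ip{\one,\nn}|)N$. Conclude by \eqref{eq:topk} with $\varphi=\nn/\|\nn\|_2$.
\end{proof}

Up to constants, this contains the main theorem of \cite{SJC} for every $q\ge2$: use sparsity $\min\{n,\lceil s^{2-2/q}\rceil\}$, and $\|\cdot\|_p\le\|\cdot\|_2$ for $p\ge2$. It also covers smaller biases. For $s\le\mu^{-2}=n/\log n$, the result of \cite{SJC} needs more than $16n$ measurements, whereas $O(n\log\log n/\log n)$ suffice.

\subsection{Impact of the Bias}

To describe the exact threshold, define for $\omega\in[0,1]$
\[
U(\omega)=\frac{\omega^2}{e^\omega-1+\omega},\qquad V(\omega)=(1-\omega)e^{-\omega},
\]
with $U(0)=0$. Let $\omega\in[0,1)$ solve $U(\omega)=s\mu^2V(\omega)$, and set
\begin{equation}\label{eq:mstar}
\Theta(s\mu^2)=\frac1{U(\omega)+V(\omega)},\qquad m^*=2\,\Theta(s\mu^2)\,kL .
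\end{equation}
Appendix~\ref{app:curve} shows that $\omega$ is unique and that $\Theta$ increases continuously from $\Theta(0)=1$ to $\Theta(\infty)=e$. For $k<n$ the definition gives
\begin{equation}\label{eq:curve}
\frac{2sL}{m^*}=U(\omega),\qquad\frac{2L}{\mu^2m^*}=V(\omega).
\end{equation}

The noise constant is described by a second function. Let $I(t)=t-1-\log t$. For $u>0$ and $0\le\theta<1$ put $\bar\theta=\sqrt{1-\theta^2}$ and
\begin{equation}\label{eq:eta}
\eta(u,\theta)=\min\big\{\bar\theta r-\theta a:\ a\in\R,\ r>0,\ a^2+I(r^2)\le u\big\}-\sqrt u .
\end{equation}
This is a strictly feasible convex program on a compact set. So $(a,r)$ is a minimizer if and only if, for some $\zeta>0$,
\begin{equation}\label{eq:kkt}
a=\zeta\theta,\qquad 1/r-r=\zeta\bar\theta,\qquad a^2+I(r^2)=u .
\end{equation}
In particular $a\ge0$, $r<1$ and $\eta<1$. It follows that $\eta$ is non-increasing in $\theta$ and strictly decreasing in $u$. Appendix~\ref{app:curve} shows that $\eta$ vanishes at $(u,\theta^2)=(U(\omega),V(\omega))$. Hence, for $0<\omega\le1$ and $\varkappa>V(\omega)$,
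\begin{equation}\label{eq:sign}
\eta\Big(U(\omega)/\varkappa,\ \sqrt{V(\omega)/\varkappa}\Big)\ \text{ has the sign of }\ \varkappa-1 .
\end{equation}

\section{Main results}

From now on we assume (E). Unless stated otherwise, we consider a sequence of parameters $(m,n,s,\mu)$ with
\begin{equation}\label{eq:regime}
k\to\infty,\qquad\frac nk\to\infty,\qquad\frac{2sL}m\to u\in(0,\infty),\qquad\frac{2L}{\mu^2m}\to\theta^2\in[0,1).
\end{equation}
Then $s\asymp k$, $m\asymp kL$, $\log n=o(m)$ and $\log\binom ns=(u/2+o(1))m$. We write $\eta=\eta(u,\theta)$ and take $a,r,\zeta$ from \eqref{eq:kkt}. Estimates are meant for all sufficiently late terms of the sequence, and ``w.h.p.'' means with probability tending to one. The letter $\Gamma$ denotes a standard Gaussian $m\times n$ matrix independent of $G$. Gaussian concentration refers to the bound $\E e^{t(F-\E F)}\le e^{t^2/2}$, $t\in\R$, for $1$-Lipschitz functions $F$ of a standard Gaussian vector.

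\subsection{From Gaussian to subgaussian entries}

Both halves of the main theorem use the following comparison. Its proof replaces the rows one at a time in a smoothed minimum. This technique, including the polynomial approximation step, is taken from the universality literature \cite{KM,MS}.

\begin{lemma}\label{lem:univ}
Let $\mathcal T$ be a finite set with $\log|\mathcal T|=O(m)$ and let $f:\mathcal T\to\R$. Let $g$ be a vector of independent copies of $\xi$, let $\gamma$ be a standard Gaussian vector of the same length, and let $W$ be a random variable independent of both with $\E W^4=O(1)$. Assume, uniformly in $\tau\in\mathcal T$, that $\|v_\tau\|_2\le1$, $\|v_\tau\|_\infty=o(1)$, $b_\tau=O(1)$, and that $X_\tau\ge0$ are functions of $(g,W)$ with
\[
\E\big(X_\tau-(\ip{g,v_\tau}+W+b_\tau)^2\big)^2=o(1).
\]
Put $Y_\tau=(\ip{\gamma,v_\tau}+W+b_\tau)^2$. With $m$ independent copies of the family $(X_\tau)$, let
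\[
F_X=\min_{\tau\in\mathcal T}\Big[f(\tau)+\frac1m\sum_{i=1}^mX_{i,\tau}\Big],
\]
and define $F_Y$ in the same way. Then $\E F_X-\E F_Y\to0$, both variables have variance $O(1/m)$, and $\PP(F_X\le\E F_X-\delta)\le e^{-c\delta^2m}$ for all $\delta>0$. Here $c$ depends only on an upper bound for $\E X_\tau^2$.
\end{lemma}

\begin{proof}
Let $R=O(1)$ bound all $\E X_\tau^2$ and $\E Y_\tau^2$. Fix $\beta>0$ and $j\in\mathbb N$. Given $W$, the third derivative of $\prod_{l\le j}\exp(-\beta(\ip{g,v_{\tau_l}}+W+b_{\tau_l})^2)$ in the coordinate $g_i$ is $O(\sum_l|v_{\tau_l,i}|^3)$. Replace the coordinates of $g$ by those of $\gamma$ one at a time. As the first two moments agree, Taylor's formula bounds the total change in expectation by $O(\sum_l\|v_{\tau_l}\|_3^3)=o(1)$. Together with the assumption on $X_\tau$, this gives
\begin{equation}\label{eq:lap}
\max_{\tau_1,\dots,\tau_j}\big|\E e^{-\beta\sum_lX_{\tau_l}}-\E e^{-\beta\sum_lY_{\tau_l}}\big|\to0 .
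\end{equation}

For a probability vector $\nu$ on $\mathcal T$ let $Z_X=\sum_\tau\nu_\tau e^{-\beta X_\tau}\in(0,1]$, and define $Z_Y$ likewise. By \eqref{eq:lap}, $\E Z_X^j-\E Z_Y^j\to0$ uniformly in $\nu$. By Jensen's inequality $\E\log^2Z_X$ and $\E\log^2Z_Y$ are at most $\beta^2R$. So replacing $\log z$ by $\max\{\log z,-J\}$ changes $\E\log Z_X$ and $\E\log Z_Y$ by at most $\beta^2R/J$. Approximate the truncated logarithm uniformly by polynomials on $[0,1]$, and then let $J\to\infty$. We obtain $\E\log Z_X-\E\log Z_Y\to0$, uniformly in $\nu$.

The smoothed minimum $-\frac1{\beta m}\log\sum_\tau\exp(-\beta mf(\tau)-\beta\sum_iX_{i,\tau})$ differs from $F_X$ by $O(1/\beta)$. Exchange one copy of $X$ for a copy of $Y$. Conditionally on the other copies, which determine $\nu$, the expectation changes by $(\E\log Z_X-\E\log Z_Y)/(\beta m)=o(1/m)$. After $m$ exchanges we get $\limsup|\E F_X-\E F_Y|=O(1/\beta)$. Let $\beta\to\infty$.

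For concentration, let $\Delta_i$ be the decrease of $mF_X$ when the $i$th copy is omitted. Then $0\le\Delta_i\le X_{i,\tau(i)}$, where $\tau(i)$ is a minimizer without that copy and is independent of it. Let $\E_i$ denote conditioning on the first $i$ copies. The martingale differences of $mF_X$ are $d_i=\E_i\Delta_i-\E_{i-1}\Delta_i$, and $\E_{i-1}(\E_i\Delta_i)^2\le R$. Thus $\operatorname{Var}F_X\le R/m$, and the same holds for $F_Y$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we also have $\E_{i-1}e^{-td_i}\le e^{Rt^2/2}$ for $t\ge0$. The tail bound follows with $c=1/(2R)$.
\end{proof}

\subsection{Establishing the one-sided null space property}

For $\rho>1$ put
\[
\lambda=\rho\sqrt{2L},\qquad\lambda'=\sqrt{2\rho L},\qquad P_S(v)=\lambda\ip{\one,v_S}+\lambda'\|v_{S^c}\|_1 .
\]
We begin with Gaussian matrices. Gordon's inequality \cite{Gor} states the following. Let $v$ and $\varphi$ range over compact subsets of the unit spheres of $\R^n$ and $\R^m$, let $P$ be continuous, and let $\gamma_0\in\R$, $\gamma\in\R^m$, $h\in\R^n$ and $\Gamma$ be independent and standard Gaussian. Then
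\[
\min_v\max_\varphi\big[\ip{\varphi,\Gamma v}+\gamma_0+P(v)\big]\quad\text{stochastically dominates}\quad\min_v\max_\varphi\big[\ip{\varphi,\gamma}+\ip{h,v}+P(v)\big].
\]
Following Stojnic \cite{Sto}, we apply it to exponential moments, so that the term $\gamma_0$ is not lost.

\begin{lemma}\label{lem:gauss}
Let $0<\alpha_1<\eta$. There is $\rho>1$ with $\rho\theta<1$ such that w.h.p., for all $v\in\R^n$ and $b\in\R$,
\[
\frac{\|\Gamma v+b\one\|_2}{\sqrt m}\ \ge\ \psi(v,b):=\alpha_1\|v\|_2+\frac1{\sqrt m}\Big(\frac{\lambda b}\mu-\min_{|S|=s}P_S(v)\Big).
\]
\end{lemma}

\begin{proof}
Let $\vartheta=\lambda/(\mu\sqrt m)\to\rho\theta<1$. Let $\varphi$ range over the unit vectors with $\ip{\varphi,\one}=\vartheta\sqrt m$, and put
\[
\Phi_S=\min_{\|v\|_2=1}\max_\varphi\big[\ip{\varphi,\Gamma v}+P_S(v)\big].
\]
Since $\|\Gamma v+b\one\|_2\ge\max_\varphi\ip{\varphi,\Gamma v}+\lambda b/\mu$, it suffices by homogeneity to show that $\min_S\Phi_S\ge\alpha_1\sqrt m$ w.h.p.

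We have $\max_\varphi\ip{\varphi,\gamma}=\vartheta\gamma_1+\sqrt{1-\vartheta^2}\,\chi$, where $\gamma_1$ is standard normal and $\chi$ is an independent chi variable with $m-1$ degrees of freedom. Moreover $\min_v[\ip{h,v}+P_S(v)]\ge-H$, where
\[
H=\Big(\sum_{j\in S}(h_j+\lambda)^2+\sum_{j\notin S}(|h_j|-\lambda')_+^2\Big)^{1/2}.
\]
The function $H$ is $1$-Lipschitz, and $\E H^2\le s(1+\lambda^2)+O(ne^{-\rho L})=(\rho^2u+o(1))m$. For $t=\zeta\sqrt m$, Gordon's inequality and Gaussian concentration give
\[
e^{t^2/2}\,\E e^{-t\Phi_S}\le e^{t^2\vartheta^2/2}\cdot\E e^{-t\sqrt{1-\vartheta^2}\chi}\cdot e^{t\E H+t^2/2}.
\]
The density of $\chi/\sqrt m$ at $z>0$ is $e^{o(m)}z^{-2}e^{-mI(z^2)/2}$. By Laplace's method,
\[
\limsup\frac1m\log\sum_{|S|=s}\E e^{-t\Phi_S}\le\frac u2+\zeta\rho\sqrt u+\frac{(\zeta\rho\theta)^2}2-\min_{z>0}\Big[\zeta\sqrt{1-\rho^2\theta^2}\,z+\frac{I(z^2)}2\Big].
\]
At $\rho=1$, equations \eqref{eq:kkt} show that the minimum is attained at $z=r$ and that the right side equals $a^2+\zeta\sqrt u-\zeta\bar\theta r=-\zeta\eta$. By continuity it is less than $-\zeta\alpha_1$ for $\rho$ close to $1$. Markov's inequality finishes the proof.
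\end{proof}

Lemma~\ref{lem:univ} will transfer this bound to vectors with $O(k)$ nonzero entries. The remaining entries are handled in a weaker norm, which tests only against flat vectors. Let $M=k^{1/8}$ and
\[
\|z\|_\flat=\max_{\varphi\in\mathcal F}\ip{\varphi,z},\qquad\mathcal F=\{\varphi\in\R^m:\|\varphi\|_2\le1,\ \|\varphi\|_\infty\le M^2/\sqrt m\}.
\]
Then $\|z\|_\flat\le\|z\|_2$, $\|\one\|_\flat=\sqrt m$, and
\begin{equation}\label{eq:clip}
\|z\|_\flat\ge\Big(\sum_i\min\{z_i^2,M^2\}\Big)^{1/2}-\frac{\sqrt m}M .
\end{equation}
Indeed, if the right side is positive, then clipping $z$ at $\pm M$ and normalizing gives a suitable element of $\mathcal F$.

\begin{lemma}\label{lem:flat}
For each $\rho>1$ there is $C_1$ such that, with probability at least $1-e^{-m}$,
\[
\|Gw\|_\flat\le\lambda'\|w\|_1+C_1\sqrt m\,\|w\|_2\qquad\text{for all }w\in\R^n.
\]
\end{lemma}

\begin{proof}
Put $\rho_0=\rho^{1/4}$ and $\lambda_0=\rho_0\sqrt{2L}=\lambda'/\rho_0$. Fix $\varphi\in\mathcal F$. The entries $Z_j$ of $Z=G^T\varphi$ are i.i.d.\ and subgaussian. We have $\lambda_0\|\varphi\|_\infty=O(k^{-1/4})$, and $\log\E e^{t\xi}\sim t^2/2$ as $t\to0$. Chernoff's bound therefore gives $\PP(|Z_j|>\lambda_0)\le2e^{-(\rho_0^2-o(1))L}$. By H\"older's inequality, for a small $c>0$,
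\[
\E e^{c(|Z_j|-\lambda_0)_+^2}\le1+O\big(\PP(|Z_j|>\lambda_0)^{1/\rho_0}\big)\le1+k/n .
\]
Hence $\PP(\|(|Z|-\lambda_0)_+\|_2^2>tm)\le e^{k-ctm}$.

The symmetric convex body $\mathcal F$ has a $(1-1/\rho_0)$-net $\mathcal N$ of size $e^{O(m)}$ in its own norm, and then $\|z\|_\flat\le\rho_0\max_{\varphi\in\mathcal N}\ip{\varphi,z}$. Take a large constant $t$ and a union bound over $\mathcal N$, and use $\ip{\varphi,Gw}\le\lambda_0\|w\|_1+\|(|Z|-\lambda_0)_+\|_2\|w\|_2$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $0<\alpha<\eta$. There are $c,c_0,C_0>0$ such that \eqref{eq:nsp} holds with probability at least $1-e^{-cm}$.
\end{proposition}

\begin{proof}
Fix $\alpha_1\in(\alpha,\eta)$. Take $\rho$ and $\psi$ from Lemma~\ref{lem:gauss}, and $C_1$ from Lemma~\ref{lem:flat}. Choose $c_1,C_2>0$ with $c_1\le(\lambda-\lambda')\sqrt{k/m}$ and $\lambda\sqrt{k/m}\le C_2$. Put
\[
C_3=4+C_1+2C_2,\qquad c_0=\min\Big\{\frac{c_1}2,\frac{\alpha_1-\alpha}4\Big\},\qquad\delta=\frac{c_0}{C_3},\qquad\ell=\lceil k/\delta^2\rceil .
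\]

\emph{Step 1: sparse vectors.} We claim that, with probability at least $1-e^{-cm}$,
\begin{equation}\label{eq:sparse}
\frac{\|Gv+b\one\|_\flat}{\sqrt m}\ge\psi(v,b)-3\delta\quad\text{for all $\ell$-sparse $v$ with $\|v\|_2\le1$ and all }|b|\le C_3 .
\end{equation}
Round the entries of $v$ toward zero to multiples of $\varepsilon/\sqrt\ell$, and round $b$ toward zero to a multiple of $\varepsilon$. On the event of Lemma~\ref{lem:flat}, both sides change by $O(\varepsilon/\delta)$. For a small constant $\varepsilon$ it is thus enough to prove \eqref{eq:sparse}, with $2\delta$ in place of $3\delta$, for the rounded pairs. There are at most $\binom n\ell e^{O(\ell)}=e^{O(m)}$ of them, and $\psi=O(1)$ on them.

Write a rounded vector as $v=v^0+v^1$, where $v^0$ keeps the entries of modulus greater than $(m^{-1}\log n)^{1/4}$. There are at most $\sqrt{m/\log n}$ such entries, each with fewer than $n^2$ choices of position and value. So $v^0$ takes $e^{o(m)}$ values. Fix one, with support $J$, and let $\mathcal T$ be the set of rounded pairs $(v,b)$ with this $v^0$. For a row $g$ of $G$, apply Lemma~\ref{lem:univ} to the coordinates outside $J$ and the vectors $v^1$, with
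\[
W=\ip{g,v^0},\qquad X_{(v,b)}=\min\{(\ip{g,v}+b)^2,M^2\},\qquad f=-\psi_+^2 .
\]
Then $F_Y$ is distributed as $\min_{\mathcal T}\big[\|Gv^0+\Gamma v^1+b\one\|_2^2/m-\psi_+(v,b)^2\big]$.

The vectors $Gv^0$ and $\Gamma v^0$ have i.i.d.\ centered entries with the same variance and bounded fourth moments. Their components along $\one$ have length $o_{\PP}(\sqrt m)$, and their norms differ by $o_{\PP}(\sqrt m)$. Hence there is an orthogonal matrix $Q$, depending only on these two vectors, with $Q\one=\one$ and $\|Q\Gamma v^0-Gv^0\|_2=o_{\PP}(\sqrt m)$. The columns of $\Gamma$ outside $J$ are independent of both vectors, so multiplying them by $Q$ does not change the law of $F_Y$. By Lemma~\ref{lem:gauss}, uniformly on $\mathcal T$,
\[
\|Gv^0+Q\Gamma v^1+b\one\|_2\ge\|\Gamma v+b\one\|_2-o_{\PP}(\sqrt m)\ge\sqrt m\,\big(\psi_+(v,b)-o_{\PP}(1)\big).
\]
Since $F_Y\ge-O(1)$ always, we get $\E F_Y\ge-o(1)$, and hence $\E F_X\ge-o(1)$. This holds for every sequence of choices of $v^0$, so it holds uniformly. Therefore $\PP(F_X<-\delta^2)\le e^{-cm}$. A union bound over $v^0$ and \eqref{eq:clip} prove the claim.

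\emph{Step 2: all vectors.} Assume \eqref{eq:sparse} and the event of Lemma~\ref{lem:flat}. Let $|S|=s$, normalize $\|v\|_2+\|v\|_1/\sqrt k=1$, and put $b=\mu\ip{\one,v}$. If $|b|>C_3$, then $\|Av\|_2\ge|b|\sqrt m-\|Gv\|_\flat\ge\sqrt m$. This gives \eqref{eq:nsp}, because $\alpha,c_0\le1$.

Otherwise write $v=v'+w$, where $v'$ keeps the $\ell$ entries of largest modulus. Then $\|w\|_2\le\|v\|_1/\sqrt\ell\le\delta$, and
\[
P_S(v')+\lambda'\|w\|_1\le P_S(v)+2\lambda\|w_S\|_1\le P_S(v)+2C_2\delta\sqrt m .
\]
From $\|Av\|_2\ge\|Gv'+b\one\|_\flat-\|Gw\|_\flat$ we obtain
\[
\frac{\|Av\|_2}{\sqrt m}\ge\alpha_1\|v\|_2+\frac{\lambda\ip{\one,v}-P_S(v)}{\sqrt m}-C_3\delta .
\]
Here $\lambda\ip{\one,v}-P_S(v)=(\lambda-\lambda')\|v_{S^c}\|_1-2\lambda\|(v_{S^c})_-\|_1$. The normalization gives $2\|v\|_2+\|v_{S^c}\|_1/\sqrt k\ge1$. Thus
\[
\frac{\|Av\|_2}{\sqrt m}+\frac{2C_2}{\sqrt k}\|(v_{S^c})_-\|_1\ge\alpha_1\|v\|_2+\frac{c_1}{\sqrt k}\|v_{S^c}\|_1-c_0\ge\alpha\|v\|_2+c_0 .
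\]
As $\|v\|_1\le\sqrt k$, this proves \eqref{eq:nsp} with $C_0=2C_2$.
\end{proof}

\subsection{Constructing the worst-case signal}

For the converse we find $s$ columns whose sum lies unusually deep inside the cone spanned by the columns of $A$, and we reproduce this sum with other columns. The first step is a second moment computation of the kind used in \cite{VJT,GZ}. It is boosted by concentration, as in \cite{Fri}.

\begin{lemma}\label{lem:support}
W.h.p.\ there is $S\subset\{1,\dots,\lceil n/2\rceil\}$ with $|S|=s$ such that
\[
\Gamma\one_S/\sqrt s=(a+o(1))\one+z,\qquad z\perp\one,\qquad\|z\|_2\le(r+o(1))\sqrt m .
\]
\end{lemma}

\begin{proof}
Among the first $\lceil n/2\rceil$ columns $\Gamma_j$, keep those with $\ip{\Gamma_j,\one}/\sqrt m\in a\sqrt{m/s}+[0,1]$. Any $s$ kept columns give the required component along $\one$. The number of kept columns is binomial with mean
\[
s\exp\big((1-a^2/u+o(1))L\big)=s\exp\big((I(r^2)+o(1))\,m/(2s)\big).
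\]
Fix $t\in(r^2,1)$ and let $d=m-1$. Since $I(t)<I(r^2)$, w.h.p.\ we can form $s$ disjoint groups of $N=\lceil e^{dI(t)/(2s)}\rceil$ kept columns. Condition on the components along $\one$. The projections of the columns onto $\one^\perp$ are then still independent standard Gaussian vectors in dimension $d$.

For a set $S$ with one column from each group, let $z_S$ be the projection of $\Gamma\one_S/\sqrt s$. Let $Z$ count the sets with $\|z_S\|_2^2\le td$. Cram\'er's theorem gives $\E Z=N^se^{-dI(t)/2+o(d)}$. If two sets share $j$ columns, Appendix~\ref{app:pair} shows that both are counted with probability at most $e^{-(2-j/s)dI(t)/2}$. Hence
\[
\E Z^2\le\sum_{j=0}^s\binom sjN^{2s-j}e^{-(2-j/s)dI(t)/2}\le2^sN^{2s}e^{-dI(t)},
\]
and $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-o(m)}$. The variable $\min_S\|z_S\|_2$ is a $1$-Lipschitz function of the projected columns. By Gaussian concentration its mean is at most $\sqrt{td}+o(\sqrt m)$, and w.h.p.\ so is its value. Finally let $t$ decrease to $r^2$ slowly enough.
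\end{proof}

For the second step define
\[
\pi(z)=-\log\min\{\PP(\xi\ge z),\ \PP(\xi\le z)\}\in[0,\infty].
\]
This function is quasi-convex and bounded near $0$, and $\PP(\pi(\xi)>t)\le2e^{-t}$. The next lemma rests on the known link between half-space depth and random polytopes \cite{DFM,HLO}. We use the $\varepsilon$-net theorem \cite{BEHW}: if $N\ge Cq^{-1}(m\log(2/q)+\log(1/\delta))$, then with probability at least $1-\delta$, a sample of $N$ i.i.d.\ points in $\R^m$ meets every half-space of probability greater than $q$.

\begin{lemma}\label{lem:hull}
In place of \eqref{eq:regime}, assume only $k\to\infty$, $n/k\to\infty$ and $m=O(kL)$. Fix $\varepsilon\in(0,1)$. Let $w\in\R^m$ and $B\subset\{1,\dots,m\}$ be deterministic, with
\[
\|w\|_2^2\le2(1-\varepsilon)L,\qquad\max_{i\notin B}|w_i|=o(1),\qquad\sum_{i\in B}\pi(w_i)=o(L).
\]
Then w.h.p.\ $w$ lies in the convex hull of the last $\lfloor n/2\rfloor$ columns of $G$.
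\end{lemma}

\begin{proof}
Let $(\xi_i)$ be one column, and fix $\varphi\in\R^m$. With probability at least $e^{-o(L)}$ we have $\varphi_i(\xi_i-w_i)\ge0$ for all $i\in B$.

For $i\notin B$, tilt the law of $\xi_i$ by $e^{t_i\xi_i-\Lambda(t_i)}$, where $\Lambda(t)=\log\E e^{t\xi}$ and $\Lambda'(t_i)=w_i$. This is possible with $t_i=(1+o(1))w_i$. Under the tilted law the variables $\xi_i-w_i$ are independent and centered, with variances $1+o(1)$ and bounded fourth moments. So $Z=\sum_{i\notin B}\varphi_i(\xi_i-w_i)$ is centered and its fourth moment is at most a constant times its squared variance. Consequently $Z\ge0$ with tilted probability at least some $c>0$.

Under the tilted law, the log-likelihood ratio $\sum_{i\notin B}(t_i\xi_i-\Lambda(t_i))$ has mean at most $(1-\varepsilon+o(1))L$ and variance $O(L)$. By Chebyshev's inequality it is at most $(1-\varepsilon+o(1))L$ outside an event of tilted probability $c/2$. Undoing the tilt and using independence, we get, uniformly in $\varphi$,
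\[
\PP\Big(\sum_i\varphi_i(\xi_i-w_i)\ge0\Big)\ge e^{-(1-\varepsilon+o(1))L}>q:=e^{-(1-\varepsilon/2)L}.
\]
Since $nq=ke^{\varepsilon L/2}\gg mL$, w.h.p.\ every closed half-space containing $w$ contains one of the columns. So $w$ cannot be strictly separated from their convex hull.
\end{proof}

\begin{proposition}\label{prop:lower}
For each $\delta>0$, w.h.p.\ there is a vector $v$ with at most $s$ negative entries such that $\|v\|_2\ge1$ and $\|Av\|_2\le(\eta+\delta)_+\sqrt m$.
\end{proposition}

\begin{proof}
Put $b=a+\theta r/\bar\theta\ge0$. Then
\begin{equation}\label{eq:b}
r^2+(b-a)^2=(r/\bar\theta)^2,\qquad r/\bar\theta-(\sqrt u+\theta b)=\eta .
\end{equation}
Let $\mathcal T$ consist of the $s$-subsets of $\{1,\dots,\lceil n/2\rceil\}$, and let $\bar g_S$ be the mean of a row $g$ over $S$. Apply Lemma~\ref{lem:univ} to the vectors $\one_S/\sqrt s$, with $W=0$, $f=0$ and
\[
X_S=(\sqrt s\,\bar g_S-b)^2+s^2\big(1+\pi(\bar g_S)\big)1_{\{|\bar g_S|>s^{-1/4}\}} .
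\]
The second term is admissible. Indeed $\pi(\bar g_S)\le\sum_{j\in S}\pi(g_j)$ by quasi-convexity, so by the Cauchy--Schwarz inequality its $L^2$-norm is $O(s^3e^{-c\sqrt s})$.

By Lemma~\ref{lem:support} and \eqref{eq:b}, $F_Y\le(r/\bar\theta)^2+o(1)$ w.h.p. By Lemma~\ref{lem:univ} the same holds for $F_X$. So w.h.p.\ there is $S\in\mathcal T$ such that $z=G\one_S/s$ and $B=\{i:|z_i|>s^{-1/4}\}$ satisfy
\[
\|\sqrt s\,z-b\one\|_2\le(r/\bar\theta+o(1))\sqrt m,\qquad\sum_{i\in B}(1+\pi(z_i))=O(m/s^2)=o(L).
\]

Choose a constant $\kappa\in[0,1]$ with $\kappa r/\bar\theta<\sqrt u+\theta b$. By \eqref{eq:b} we can take $\kappa=1$ if $\eta<0$, and we can arrange $(1-\kappa)r/\bar\theta<\eta+\delta$ if $\eta\ge0$. Put
\[
N=\sqrt s+b/\mu,\qquad w=\kappa(\sqrt s\,z-b\one)/N .
\]
We check the hypotheses of Lemma~\ref{lem:hull}. Since $N\sqrt{2L/m}\to\sqrt u+\theta b$, we have $\|w\|_2^2\le2(1-\varepsilon)L$ for some fixed $\varepsilon>0$. For $i\notin B$ we have $|w_i|\le s^{-1/4}+b/\sqrt s$. Each $w_i$ is a convex combination of $z_i$, $0$ and, if $b>0$, of $-\mu$. If $b>0$, then $\theta>0$ and hence $\mu\to0$. Quasi-convexity therefore gives $\pi(w_i)\le\pi(z_i)+O(1)$, which is the last hypothesis.

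The vector $w$ depends only on the first $\lceil n/2\rceil$ columns. Conditioning on them, Lemma~\ref{lem:hull} gives w.h.p.\ a probability vector $\nu$, supported on the other columns, with $G\nu=w$. Take $v=N\nu-\one_S/\sqrt s$. Then $\|v\|_2\ge1$, $\mu\ip{\one,v}=b$, and
\[
Av=Nw-\sqrt s\,z+b\one=-(1-\kappa)(\sqrt s\,z-b\one).
\]
The choice of $\kappa$ gives the bound on $\|Av\|_2$.
\end{proof}

\subsection{Main theorem}\label{sec:main}

Propositions~\ref{prop:upper} and~\ref{prop:lower} match, and together they give the following result.

\begin{Theorem}\label{thm:main}
Assume (E), let $m^*$ be given by \eqref{eq:mstar}, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There are $C,c>0$, depending only on $\varepsilon$ and the law of $\xi$, with the following property. For all $s\ge0$ and $\mu>0$ with $C\le k\le n/C$ and all $m\ge(1+\varepsilon)m^*$, the bound \eqref{eq:bound} holds with $D=C$ with probability at least $1-e^{-cm}$.
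\item[(b)] Along any sequence with $k\to\infty$, $n/k\to\infty$ and $m\le(1-\varepsilon)m^*$, w.h.p.\ there are an $s$-sparse $x_0\ge0$ and a vector $\hat x\ge0$ with $\hat x\ne x_0$ and $A\hat x=Ax_0$.
\item[(c)] Along any sequence satisfying \eqref{eq:regime} and $m\ge(1+\varepsilon)m^*$, the number $\eta=\eta(u,\theta)$ is positive, and $1/\eta$ is the optimal noise constant for $p=2$. That is, for each $D>1/\eta$ there are $C,c>0$ such that eventually \eqref{eq:bound} holds for $p=2$ with probability at least $1-e^{-cm}$. For each $D<1/\eta$, w.h.p.\ it fails for some $s$-sparse $x_0\ge0$, whatever the value of $C$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) If no constants worked, then counterexamples for $C=1/c=1,2,\dots$ would form a sequence with $k\to\infty$ and $n/k\to\infty$. It is thus enough to show that every such sequence has a subsequence along which the conclusion holds with fixed constants.

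We may assume that the parameter in \eqref{eq:mstar} converges to some $\omega\in[0,1]$. If $\omega=0$, replace $s$ by $s+\lceil\varepsilon'k\rceil$. For small $\varepsilon'>0$ this multiplies $m^*$ by at most $1+\varepsilon/2$ and makes the limit $\omega$ positive. The bound \eqref{eq:bound} for the new $s$ implies the one for the old $s$, with other constants. So we may assume $\omega>0$ and $m/m^*\to\varkappa\in(1,\infty]$. If $\varkappa=\infty$, use Theorem~\ref{thm:rows}. Otherwise \eqref{eq:curve} gives \eqref{eq:regime} with $(u,\theta^2)=(U(\omega),V(\omega))/\varkappa$. Then $\eta>0$ by \eqref{eq:sign}, and Proposition~\ref{prop:upper} and Lemma~\ref{lem:det} apply.

(b) It suffices to find a nonzero kernel vector with at most $s$ negative entries. We again pass to a subsequence with a limit $\omega$. Kernel vectors survive the deletion of rows. So we may increase $m$ and assume $m/m^*\to\varkappa$, with $\varkappa<1$ as close to $1$ as we like.

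If $\omega>0$, take $\varkappa>V(\omega)$. Then \eqref{eq:regime} holds with $\eta<0$ by \eqref{eq:sign}, and Proposition~\ref{prop:lower} with $\delta<-\eta$ gives the kernel vector. If $\omega=0$, then $\mu^{-2}\sim k$, so $\mu\to0$. Also $\mu^2m=(2\varkappa+o(1))L$ by \eqref{eq:curve}. Lemma~\ref{lem:hull} with $w=-\mu\one$ and $B=\emptyset$ gives a probability vector $\nu$ with $A\nu=0$.

(c) Under \eqref{eq:regime}, $s\mu^2\to u/\theta^2\in(0,\infty]$. So the limits $\omega>0$ and $\varkappa\in(1,\infty)$ exist, and $\eta>0$ by \eqref{eq:sign}. For $D>1/\eta$ use Proposition~\ref{prop:upper} with $\alpha=1/D$ and Lemma~\ref{lem:det}. For $D<1/\eta$ use Proposition~\ref{prop:lower} with $D(\eta+\delta)<1$ and the converse in Lemma~\ref{lem:det}.
\end{proof}

By Gordan's alternative, $A$ satisfies the $\mathcal M^+$-criterion if and only if its kernel contains no nonzero non-negative vector. The case $s=0$ therefore shows that, for $n^{-1/2}\ll\mu\ll1$, this criterion has the sharp threshold $m=2\mu^{-2}\log(n\mu^2)$.

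\section{NUMERICAL VALUES}

The following values are computed from \eqref{eq:mstar}.
\[
\begin{array}{c|ccccccc}
\omega&0&0.1&0.25&0.5&0.75&0.9&1\\\hline
s\mu^2&0&0.06&0.20&0.72&2.55&8.44&\infty\\
\Theta&1&1.16&1.43&1.92&2.38&2.60&e
\end{array}
\]
At the left end $m^*\sim2\mu^{-2}L$, the threshold of the $\mathcal M^+$-criterion. At the right end $m^*\sim2esL$, which agrees with the constant of Donoho and Tanner. In between, sparsity and bias interact. For $s\mu^2=1$ one finds $\Theta\approx2.06$ and $m^*\approx8.2\,sL$. This exceeds even the sum $(2e+2)sL\approx7.4\,sL$ of the two separate requirements.

\section{Conclusions}

For biased matrices with independent subgaussian rows, NNLS is stable and robust from order $k\log(en/k)$ measurements, where $k=s+\mu^{-2}$ is capped at $n$. For i.i.d.\ entries we determined the sharp threshold for every value of $s\mu^2$, and the optimal noise constant in the regime \eqref{eq:regime}. A single sharp threshold cannot hold for all of (R), because that model allows $G$ to be rescaled relative to $\mu$. When $k$ is bounded or proportional to $n$, Theorem~\ref{thm:rows} still applies, but we make no claim about exact constants.

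\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{The functions $\Theta$ and $\eta$}\label{app:curve}

Let $0<\omega\le1$ and $d=e^\omega-1+\omega$. Then
\[
U'=(2-\omega)\frac{\omega(e^\omega-1)}{d^2}>0,\qquad V'=-(2-\omega)e^{-\omega}<0 .
\]
So $U/V$ increases from $0$ to $\infty$, and the solution $\omega$ in \eqref{eq:mstar} is unique. Since $d^2\ge4\omega(e^\omega-1)$ and $e^{-\omega}>1/4$, the sum $U+V$ decreases from $1$ to $1/e$.

Now let $u=U(\omega)$ and $\theta^2=V(\omega)$, so that $\bar\theta^2=de^{-\omega}$. Put $r=e^{-\omega/2}$, $\zeta=(e^\omega-1)/\sqrt d$ and $a=\zeta\theta$. Then $\zeta\bar\theta=1/r-r$, and
\[
d\,\big(a^2+I(r^2)\big)=(1-\omega)(e^\omega+e^{-\omega}-2)+(e^{-\omega}-1+\omega)(e^\omega-1+\omega)=\omega^2 .
\]
Thus \eqref{eq:kkt} holds. Finally
\[
\bar\theta r-\theta a=\frac{de^{-\omega}-(1-\omega)(1-e^{-\omega})}{\sqrt d}=\frac\omega{\sqrt d}=\sqrt u,
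\]
which means $\eta(u,\theta)=0$.

\subsection{A bound for two correlated Gaussian vectors}\label{app:pair}

Let $z,z'$ be jointly Gaussian standard vectors in $\R^d$ with $\E z_iz'_j=\kappa\delta_{ij}$, where $0\le\kappa\le1$. We show that, for $0<t<1$,
\[
\PP\big(\|z\|_2^2+\|z'\|_2^2\le2td\big)\le e^{-(2-\kappa)dI(t)/2}.
\]
The sum is distributed as $(1+\kappa)\chi_1^2+(1-\kappa)\chi_2^2$, with independent chi-square variables of $d$ degrees of freedom. For $\beta>0$, Chernoff's bound shows that the probability is at most $e^{\beta td}\prod_\pm(1+\beta(1\pm\kappa))^{-d/2}$. Choose $\beta=\frac{1-t}{t(1+\kappa)}$, and put $\varrho=\frac{1-\kappa}{1+\kappa}$ and $q=t+\varrho(1-t)\le1$. The bound becomes $e^{-d(I(t)+J(t))/2}$ with
\[
J(t)=\log(q/t)-\varrho(1-t).
\]
We have $J(1)=I(1)=0$ and
\[
-J'(t)=\varrho\,\frac{1-t}t\Big(1+\frac{1-\varrho}q\Big)\ge\varrho(2-\varrho)\frac{1-t}t\ge\frac{2\varrho}{1+\varrho}\cdot\frac{1-t}t=-(1-\kappa)I'(t).
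\]
Integrating from $t$ to $1$ gives $J(t)\ge(1-\kappa)I(t)$, as required.

\end{document}
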